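# Reducing Online Learning with Costly Features to Offline Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online probing*, a learner pays for each feature it observes. Zolghadr et al. (2013) asked whether regret and running time can both be polynomial in the number $d$ of features. In general they cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We give conditions that are necessary and sufficient.

Consider quadratic losses, data in $[-1,1]$, and linear competitors of $\ell_1$-norm at most $W$. Suppose that the conditional second moments of the examples lie in a known convex cone that contains the identity and admits efficient projection. We prove that regret $\mathrm{poly}(d,W)T^{1-\delta}$ is achievable in polynomial time for some $\delta>0$ if and only if *offline* cost-penalized least squares on that cone has a fully polynomial additive approximation scheme. In that case, with free labels, regret $\mathcal O(W^2d\sqrt T)$ is achievable in polynomial time. This rate is minimax optimal for unrestricted data, worst-case prices, $W=1$ and $T\ge d^4$. The equivalence also preserves approximation ratios.

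For general predictor classes and bounded losses, we show that an efficient offline solver, together with efficient root-$T$ learners for fixed feature sets, gives regret $\mathrm{poly}(d)T^{2/3}$ in polynomial time, even with costly labels.

## 1 Introduction

This paper concerns the computational complexity of online probing, a problem introduced by Zolghadr et al. (2013). In round $t$, the learner selects a set $S_t\subseteq[d]=\{1,\dots,d\}$, pays $c(S_t)=\sum_{i\in S_t}c_i$, and sees the coordinates of a vector $x_t$ that belong to $S_t$. It predicts $\hat y_t$ and is charged $\ell_t(\hat y_t)$. For a further price $c_{d+1}$ it may see the label, that is, the function $\ell_t$. All prices are known, and we take them to lie in $[0,1]$. Let $o_t\in\{0,1\}$ indicate a label purchase, and let $s(f)$ be the set of features that a predictor $f$ uses. The regret against a class $\mathcal F$ is

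$$R_T=\sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\Big[\ell_t(\hat y_t)+c(S_t)+o_tc_{d+1}-\ell_t(f(x_t))-c(s(f))\Big].$$

Zolghadr et al. obtained regret of order $\sqrt T$ with free labels and $T^{2/3}$ with costly ones. Even for linear predictors their algorithms take time exponential in $d$, and they closed by asking whether exponential dependence can be removed from regret and computation at once. Foster et al. (2016) gave a negative answer for unrestricted data, by embedding an NP-hard selection problem.

Hardness of selection leaves much of the question open. Suppose that a clinic can already choose a good panel of tests from a table of complete records, perhaps because the tests have a special correlation structure, or because an approximate optimum is acceptable. Can it then choose tests online, for a changing population, while seeing only the results it pays for?

Three obstacles stand in the way. First, importance-weighted estimates do not resemble real data. An estimated second-moment matrix need not even be positive semidefinite, so the offline method may not apply to it. Second, following the perturbed leader can fail when the leader is found only up to a multiplicative factor. Third, setting aside rounds for exploration leads to regret $T^{2/3}$ rather than $\sqrt T$.

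Section 2 treats free labels. We begin with arbitrary classes and bounded losses. There, an offline solver and a way of learning on any *fixed* feature set suffice for efficient probing (Theorem 2.1). For proper learners, both are also necessary (Corollary 2.1).

Our main results concern linear prediction with quadratic loss, bounded data and $\ell_1$-bounded competitors, where we remove all three obstacles. We reduce the problem to an ordinary bandit with $2(d+1)^2$ arms (Theorem 2.3). The offline solver may be approximate. It is called only on matrices from a known convex cone that contains the second moments of the data and the identity. If one can project efficiently onto a bounded section of this cone, a dichotomy follows (Theorem 2.4): either regret of order $d\sqrt T$ is achievable in polynomial time, or no polynomial-time learner has regret $\mathrm{poly}(d,W)T^{1-\delta}$, even on i.i.d. data. We derive polynomial-time learners for three explicit cones (Corollary 2.2). We also show that $d\sqrt T$ is the minimax rate for unrestricted data and worst-case prices when $W=1$ and $T\ge d^4$ (Theorem 2.5).

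Section 3 extends both reductions to costly labels. Proofs are in the appendix.

### 1.1 Related Work

Most work on efficient probing replaces prices by a limit on the number of observed features. Foster et al. (2016) proved hardness in that model. Kale et al. (2017), Ito et al. (2017) and Li et al. (2025) designed efficient algorithms under particular conditions on the data, such as restricted isometry. Cao et al. (2026) gave information-theoretic bounds that match in $T$ but not in $d$. Our reduction is not tied to a particular offline algorithm. It does not subsume all of these results, since efficient projection onto the restricted-isometry matrices is not known. Merlis et al. (2026) study a different model, in which payments reduce feature noise.

The closest general reductions are those of Kakade et al. (2009), Garber (2017) and Hazan et al. (2018). They convert an approximation algorithm, valid on a cone of linear objectives, into an online algorithm. Their approximate regret is of order $\sqrt T$ with full information and $T^{2/3}$ with bandit feedback. Efficient root-$T$ algorithms for linear bandits (Hazan and Karnin, 2016; Ito et al., 2019) use optimization in all directions. Here that would mean solving sparse *indefinite* quadratic programs. We obtain the root-$T$ rate from the feedback of online probing with a solver that is both approximate and restricted to a cone.

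For general classes, an offline optimizer alone does not give efficient online learning (Hazan and Koren, 2016). Positive results usually perturb the whole class (Kalai and Vempala, 2005; Dudík et al., 2020). We perturb only the $d$ prices, and treat learning within a feature set as a black box.

We borrow several tools. Lemma 2.1 is a counting form of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006; Röglin and Teng, 2009), and the enumeration that uses it follows Lawler (1972). Our randomized forecasts are an instance of forecast hedging (Foster and Hart, 2021), and they solve an expected variational inequality (Zhang et al., 2025). Noarov et al. (2023) obtain low regret under full information by responding optimally to forecasts. The new ingredient is a small bandit problem in which every competitor is represented by a mixture of arms.

## 2 Free-Label Probing

In this section $c_{d+1}=0$, unless stated otherwise. A learner knows $T$. It is *efficient* if its running time is polynomial in $d$, $T$ and, where present, the norm bound $W$. Algorithms may be randomized, and we count real arithmetic operations and standard random draws as single steps. We write $\|c\|_1=\sum_{i=1}^{d+1}c_i$.

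### 2.1 The Case of Bounded Losses

Let the inputs range over a product set, let the losses lie in $[0,1]$, and let the sequence of examples be fixed in advance. Assume that $\mathcal F$ contains a known constant predictor, and that predictors and losses can be evaluated in polynomial time. Put $\mathcal F_S=\{f\in\mathcal F:s(f)\subseteq S\}$. For an integer $n$ and a tolerance $\rho\ge\sqrt n$, we use two subroutines.

- **Base learners.** Given $S$, the algorithm $\mathcal A_S$ reads only the features in $S$ and sees every label. Ignoring prices, its expected regret against $\mathcal F_S$ is at most $\rho$ on every fixed sequence of at most $n$ examples.
- **An offline evaluator.** Given $k\le n$ complete examples and prices $\pi\in[0,\infty)^d$, it returns $\inf_{f\in\mathcal F}\{\sum_{j\le k}\ell_j(f(x_j))+\pi(s(f))\}$ to within $\rho$, with probability at least $2/3$.

We would like to follow the perturbed leader among the $2^d$ base learners without running them all. The evaluator gives only rough information about their performance. However, a random perturbation of the prices leaves few sets in contention.

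**Lemma 2.1.** *Let $H$ be a real function on the subsets of $[d]$, let $\xi$ be uniform on $[0,\lambda]^d$, and let $\Delta>0$. The expected number of sets $S$ with $H(S)+\xi(S)<\min_{S'}\{H(S')+\xi(S')\}+\Delta$ is at most $(1+2\Delta/\lambda)^d$.*

The evaluator can list these sets, and their base learners can then be replayed on stored examples. This gives the following theorem.

**Theorem 2.1.** *Let $n\le T$, and suppose that base learners and an evaluator with tolerance $\rho\ge\sqrt n$ run in time $\mathrm{poly}(d,n)$. Then, for every label price $c_{d+1}\in[0,1]$, an efficient learner achieves*

$$R_T=\mathcal O\big(d^2\rho\,T/n+(1+\|c\|_1)\,n\big).$$

*In particular, if $\rho=\sqrt{Dn}$ is available for all $n$, with $D\ge1$, then*

$$R_T=\mathcal O\big(d^{4/3}(D(1+\|c\|_1))^{1/3}T^{2/3}\big).$$

The evaluator is applied only to initial segments of a random subsample of the actual examples.

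Call a learner *proper* if in each round it chooses some $f_t\in\mathcal F$, buys at least $s(f_t)$, and predicts $f_t(x_t)$. For such learners the theorem has a converse.

**Corollary 2.1.** *For a family of problems as above, indexed by $d$, the following are equivalent.*

1. *For some $\delta>0$, an efficient proper learner has regret $\mathrm{poly}(d)T^{1-\delta}$ at all feature prices.*
2. *For some $\delta>0$, there are polynomial-time proper base learners and a polynomial-time evaluator with tolerance $\mathrm{poly}(d)n^{1-\delta}$.*

### 2.2 Linear Prediction with Quadratic Losses

Now let $\ell_t(y)=(y-y_t)^2$, and let $z_t=(y_t,x_t)\in[-1,1]^{d+1}$, with coordinates numbered from $0$. The competitors are the maps $x\mapsto\langle u,x\rangle$ with $\|u\|_1\le W$, where $W\ge1$. We write $s(u)$ for the support of $u$. The learner may predict any real number. Define

$$X_t=z_tz_t^\top,\qquad \phi(w)=(-1,w)(-1,w)^\top,\qquad L_\Sigma(w)=\langle\Sigma,\phi(w)\rangle,$$

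with the Frobenius inner product. The prediction loss of $w$ in round $t$ is $L_{X_t}(w)$.

Structure in the data is described by a closed convex cone $\mathcal C$ of positive semidefinite matrices. In a *$\mathcal C$-sequence*, the environment chooses in each round, knowing the past, a distribution on $[-1,1]^{d+1}$ whose second-moment matrix lies in $\mathcal C$. It draws $z_t$ from this distribution, independently of the learner's current random choices. If $\mathcal C$ is the whole positive semidefinite cone, every individual sequence is allowed.

Let $\mathcal K=\{\Sigma\in\mathcal C:\Sigma_{ii}\le1\text{ for all }i\}$. We call $\mathcal C$ *admissible* if $I\in\mathcal C$ and one can find a point of $\mathcal K$ within distance $\zeta$ of any Euclidean projection onto $\mathcal K$ in time $\mathrm{poly}(d,1/\zeta)$. Statements about running time refer to a family of cones, one for each $d$.

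Fix constants $\alpha,\beta\ge1$. An *$(\alpha,\beta)$-selector* for $\mathcal C$ receives $\varepsilon\in(0,1)$, prices in $[0,1]^d$, and a matrix $\Sigma\in\mathcal K$ with $\Sigma\succeq\varepsilon I$. With probability at least $1/2$, it returns $w$ such that

$$L_\Sigma(w)+c(s(w))\le\alpha L_\Sigma(u)+\beta c(s(u))+\varepsilon\qquad\text{for all }u\in\mathbb R^d.\tag{1}$$

It is efficient if it runs in time $\mathrm{poly}(d,1/\varepsilon)$. The corresponding online criterion is

$$R_T^{\alpha,\beta}=\sup_{\|u\|_1\le W}\mathbb E\sum_{t=1}^T\Big[(\hat y_t-y_t)^2+c(S_t)+o_tc_{d+1}-\alpha L_{X_t}(u)-\beta c(s(u))\Big].$$

For $\alpha=\beta=1$, problem (1) is cost-penalized best-subset regression, and $R_T^{1,1}=R_T$.

#### 2.2.1 PairBandit – A Forecast-based Algorithm

Let $M=\alpha(1+W)^2$ and $\varepsilon=1/(2T)$. For a pair $e=(i,j)\in\{0,\dots,d\}^2$, let $\bar e=\{i,j\}\setminus\{0\}$. Buying $\bar e$ reveals the entry $(X_t)_e$. Let $B_e$ be the symmetric matrix with $\langle\Sigma,B_e\rangle=\Sigma_e$ for all symmetric $\Sigma$.

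Given a *forecast* $\Sigma\in\mathcal K$, the *response* for $e$ is a good action among those that reveal entry $e$. To compute it, set the prices in $\bar e$ to zero and run the selector $\lceil\log_2(1/\varepsilon)\rceil$ times on $(1-\varepsilon)\Sigma+\varepsilon I$. Among the outputs and the zero vector, let $w_e$ have the smallest objective value. Put

$$S_e=s(w_e)\cup\bar e,\qquad h_e=L_\Sigma(w_e)+c(S_e).$$

The arms of our bandit are the signed pairs $(e,\sigma)$, with $\sigma\in\{-1,1\}$. Playing $(e,\sigma)$ means buying $S_e$ and predicting with $w_e$. The bandit algorithm is not told the resulting loss. It is given the observable *surrogate loss*

$$g_t(e,\sigma)=h_e+\sigma M(X_t-\Sigma)_e.\tag{2}$$

Two facts make this work. First, the forecast error in a competitor's loss is a signed combination of errors in entries that the competitor itself observes. Consequently, each competitor is dominated by a fixed mixture of arms, whatever the forecast. Second, the forecast can be randomized so that the expected true loss exceeds the expected surrogate loss by at most $2\varepsilon$, whatever the environment does. Neither fact requires an accurate forecast.

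We use the following result.

**Theorem 2.2** (Audibert and Bubeck, 2009; see Bubeck and Cesa-Bianchi, 2012, Chapter 5). *There is an efficient $K$-armed bandit algorithm,* INF, *whose expected total loss over $T$ rounds exceeds that of each fixed arm by at most $2\sqrt{2KT}$ when the losses lie in $[0,1]$. The loss vector of a round may be random and may depend on the past, provided that it is conditionally independent of the arm drawn in that round.*

---

**Algorithm 1** The PairBandit Algorithm

**Parameters:** $D_0=2(d+1)$, $G_0=M+1/\varepsilon$, $N=\lceil(D_0G_0/\varepsilon)^2\rceil$, $\eta=D_0/(G_0\sqrt N)$.

**Initialization:** Start INF on the $2(d+1)^2$ signed pairs.

**for** $t=1$ **to** $T$ **do**

1. Obtain the distribution $p_t$ from INF, and set $\Sigma^1=I$.
2. For $k=1,\dots,N$:
   - Compute and store the responses $(w_e^k,S_e^k,h_e^k)$ to $\Sigma^k$ for all $e$.
   - Set $G^k=\sum_{e,\sigma}p_t(e,\sigma)\,\big(\phi(w_e^k)-\sigma MB_e\big)$.
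   - Let $\Sigma^{k+1}\in\mathcal K$ be within $\eta\varepsilon/D_0$ of the projection of $\Sigma^k+\eta G^k$ onto $\mathcal K$.
3. Independently draw $k$ uniformly from $[N]$ and $(e,\sigma)$ from $p_t$.
4. Buy $S_e^k$, predict $\langle w_e^k,x_t\rangle$, and observe $y_t$.
5. Give INF the loss $h_e^k+\sigma M(X_t-\Sigma^k)_e$, rescaled from $[-2M,6M]$ to $[0,1]$.

**end for**

---

**Theorem 2.3.** *Let $\mathcal C$ be admissible. Given an $(\alpha,\beta)$-selector for $\mathcal C$, Algorithm 1 satisfies, at all feature prices and on every $\mathcal C$-sequence,*

$$R_T^{\alpha,\beta}\le35\,\alpha(1+W)^2(d+1)\sqrt T.$$

*It is efficient whenever the selector is.*

The proof does not use that $X_t$ has rank one. It therefore also covers individual sequences whose averages of $X_t$ over consecutive blocks of length $b$ lie in $\mathcal C$, where $b$ divides $T$. Treating each block as one round multiplies the bound by $\sqrt b$.

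The selector cannot be dispensed with, even by learners that predict nonlinearly.

**Theorem 2.4.** *For an admissible family of cones and constants $\alpha,\beta\ge1$, the following are equivalent. The regret bounds are required for all $W\ge1$ and all feature prices.*

1. *There is an efficient $(\alpha,\beta)$-selector for $\mathcal C$.*
2. *An efficient learner has $R_T^{\alpha,\beta}=\mathcal O(\alpha W^2d\sqrt T)$ on all $\mathcal C$-sequences.*
3. *For some $\delta>0$, an efficient learner has $R_T^{\alpha,\beta}\le\mathrm{poly}(d,W)T^{1-\delta}$ on all i.i.d. $\mathcal C$-sequences.*

Offline algorithms for such cones thus transfer directly to online probing. The next examples use known offline ideas (Das and Kempe, 2008; Ishikawa, 2003; Atamtürk and Gómez, 2018; Frangioni and Gentile, 2006). They place no condition on the labels beyond boundedness.

**Corollary 2.2.** *Let $A_t=\mathbb E[x_tx_t^\top\mid\text{past}]$. In each of the following cases, known to the learner, the stated bound is achieved in polynomial time, without any oracle.*

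1. *Every $A_t$ has bandwidth at most a fixed constant: $R_T=\mathcal O(W^2d\sqrt T)$.*
2. *Every $A_t$ has nonpositive off-diagonal entries: $R_T=\mathcal O(W^2d\sqrt T)$.*
3. *Every $A_t$ satisfies $A_t\succeq\kappa^{-1}\mathrm{diag}(A_t)$, for a fixed $\kappa>1$: $R_T^{1,\kappa}=\mathcal O(W^2d\sqrt T)$.*

The third case includes adversarial features that carry independent, centered noise of variance at least $1/\kappa$. Only the competitor's prices are multiplied by $\kappa$. Its prediction loss is not.

Finally, unlimited computation does not improve the worst-case rate of Theorem 2.3.

**Theorem 2.5.** *Let $d\ge3$, $T\ge d^4$, $W=1$, and $c_i=0.13$ for all $i\le d$. For every learner there is a sequence in $[-1,1]^{d+1}$ on which $R_T\ge d\sqrt T/1000$.*

Using exhaustive search as the selector in Theorem 2.3, we conclude that the minimax regret over unrestricted data and worst-case prices is $\Theta(d\sqrt T)$ in this range. For prices of constant order, the bounds stated by Zolghadr et al. left a gap between $\sqrt{dT}$ and $d^{3/2}\sqrt{T\ln T}$.

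## 3 Non-Free-Label Probing

Theorem 2.1 already permits $c_{d+1}>0$. For quadratic losses, we replace INF by label-efficient exponential weights (Cesa-Bianchi et al., 2005). In occasional rounds the learner buys the label and every feature, which reveals the surrogate losses of all arms.

**Theorem 3.1.** *Let $\mathcal C$ be admissible and have an efficient $(\alpha,\beta)$-selector. Put $M=\alpha(1+W)^2$. For every $c_{d+1}\in(0,1]$, an efficient learner achieves, on all $\mathcal C$-sequences,*

$$R_T^{\alpha,\beta}=\mathcal O\Big(\big(M^2\|c\|_1\ln(d+1)\big)^{1/3}T^{2/3}+M\sqrt{T\ln(d+1)}\Big).$$

*For unrestricted data and $\alpha=\beta=1$, the exponent $2/3$ cannot be improved, even when $d=1$.*

A learner that pays for labels can also be run when they are free. Hence statement 3 of Theorem 2.4 remains equivalent to statement 1 at any fixed label price. In this setting, the label price affects the rate, but not which cones are tractable.

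## 4 Conclusions

For linear prediction with quadratic loss on an admissible cone, offline feature selection is the only computational obstacle to online probing. Once it is overcome, free-label regret of order $d\sqrt T$ is achievable in polynomial time, with the offline approximation ratios. For general classes and proper learners, the only further requirement is efficient learning on fixed feature sets.

We have not optimized the polynomial running times, and Algorithm 1 must know its cone. Two questions remain open: whether it can adapt to an unknown cone, and whether the reduction for general losses can preserve multiplicative approximation ratios.

## References

- A. Atamtürk and A. Gómez (2018). Strong formulations for quadratic optimization with M-matrices and indicator variables. *Math. Programming*.
- J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
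- R. Beier and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
- S. Bubeck and N. Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*
- X. Cao, J. Li, L. Liang, M. Xu and X. Zhang (2026). New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz (2005). Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*.
- A. Das and D. Kempe (2008). Algorithms for subset selection in linear regression. *STOC*.
- M. Dudík et al. (2020). Oracle-efficient online learning and auction design. *J. ACM*.
- D. Foster and S. Hart (2021). Forecast hedging and calibration. *J. Political Economy*.
- D. Foster, S. Kale and H. Karloff (2016). Online sparse linear regression. *COLT*.
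- A. Frangioni and C. Gentile (2006). Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Programming*.
- D. Garber (2017). Efficient online linear optimization with approximation algorithms. *NIPS*.
- E. Hazan, W. Hu, Y. Li and Z. Li (2018). Online improper learning with an approximation oracle. *NeurIPS*.
- E. Hazan and Z. Karnin (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR*.
- E. Hazan and T. Koren (2016). The computational power of optimization in online learning. *STOC*.
- H. Ishikawa (2003). Exact optimization for Markov random fields with convex priors. *IEEE Trans. PAMI*.
- S. Ito et al. (2017). Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. *NIPS*.
- S. Ito et al. (2019). Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*.
- S. Kakade, A. Kalai and K. Ligett (2009). Playing games with approximation algorithms. *SIAM J. Comput.*
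- A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- S. Kale, Z. Karnin, T. Liang and D. Pál (2017). Adaptive feature selection: computationally efficient online sparse linear regression under RIP. *ICML*.
- E. Lawler (1972). A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*.
- J. Li et al. (2025). A polynomial-time algorithm for online sparse linear regression with improved regret bound under weaker conditions. arXiv:2510.27177.
- N. Merlis, K. Jang and N. Cesa-Bianchi (2026). Online linear regression with paid stochastic features. *AAAI*.
- K. Mulmuley, U. Vazirani and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*.
- G. Noarov, R. Ramalingam, A. Roth and S. Xie (2023). High-dimensional prediction for sequential decision making. Preprint.
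- H. Röglin and S.-H. Teng (2009). Smoothed analysis of multiobjective optimization. *FOCS*.
- B. H. Zhang et al. (2025). Expected variational inequalities. *ICML*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
- N. Zolghadr, G. Bartók, R. Greiner, A. György and C. Szepesvári (2013). Online learning with costly features and labels. *NIPS*.

# APPENDIX

## A.1 Free-Label Probing: Bounded Losses

### A.1.1 Counting Nearly Optimal Sets

*Proof of Lemma 2.1.* Let $U_S\subseteq[0,\lambda]^d$ be the set of $\xi$ for which $S$ is counted. Translate $U_S$ by $-\Delta$ in the coordinates of $S$ and by $+\Delta$ in the others. For each $S'\ne S$, this raises the objective of $S'$ relative to that of $S$ by $\Delta|S\triangle S'|\ge\Delta$. So $S$ is the unique minimizer throughout the translate. The translates are therefore disjoint subsets of $[-\Delta,\lambda+\Delta]^d$, and $\sum_S\mathrm{vol}(U_S)\le(\lambda+2\Delta)^d$. ∎

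### A.1.2 The Reduction and Its Converse

*Proof of Theorem 2.1.* We first treat a fixed sequence of $n$ examples, each revealed completely and free of charge after the prediction. Put $r=2\rho$ and

$$\Phi_k(S)=\inf_{f\in\mathcal F_S}\sum_{j\le k}\ell_j(f(x_j)).$$

**Fixing the randomness of the subroutines.** Replace $\mathcal A_S$ by $q=\lceil n\ln(2^dn^3)\rceil$ copies with independent seeds, using the same seeds for every $S$. Predictions are made by a uniformly random copy. Apply Hoeffding's inequality and a union bound over sets and intervals. With probability at least $1-1/n$, for every $S$ and every interval, the copies started at the beginning of that interval have average regret at most $r$ on it.

Take medians of repeated calls to the evaluator and subtract $\rho$. Its answer then lies in $[v-r,v]$, where $v$ is the true value, except with exponentially small probability. It can also handle queries in which some features are forced in or out. For a feature forced in, set its price to zero and add the price back afterwards. For a feature forced out, set its price to $n+1$.

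In particular, it gives estimates $\tilde\Phi_k(S)$. Fix the seeds for these queries too, so that all $n2^d$ estimates are correct with probability at least $1-1/n$. Until further notice, condition on good seeds.

**Scores.** Let $a_k(S)$ be the average loss of the copies for $S$ on example $k$. Define $V_0(S)=0$ and

$$V_k(S)=\min\Big\{V_{k-1}(S)+1,\ \max\{V_{k-1}(S)+a_k(S),\ \tilde\Phi_k(S)\}\Big\}.$$

Restart the copies for $S$ after example $k$ whenever $V_k(S)>V_{k-1}(S)+a_k(S)$. For any one set, these quantities can be computed in polynomial time by replaying the stored examples. We claim that

$$a_k(S)\le V_k(S)-V_{k-1}(S)\le1,\qquad |V_k(S)-\Phi_k(S)|\le r.\tag{3}$$

The first part is immediate. The bound $V_k\ge\Phi_k-r$ follows by induction, since $\Phi_k\le\Phi_{k-1}+1$. For the upper bound, let $j\le k$ be the latest restart, or $0$ if there is none. Then $V_j(S)\le\Phi_j(S)$, and so

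$$V_k(S)\le\Phi_j(S)+\inf_{f\in\mathcal F_S}\sum_{i=j+1}^k\ell_i(f(x_i))+r\le\Phi_k(S)+r.$$

**Regret.** Draw $\xi$ once, uniformly from $[0,\lambda]^d$ with $\lambda=2dr$. On example $k$, use the copies for

$$S_k=\arg\min_S\{V_{k-1}(S)+kc(S)+\xi(S)\}.\tag{4}$$

Let $J_k(S)=V_k(S)+kc(S)+\xi(S)$, so that $\min J_0=0$. By (3),

$$\sum_{k=1}^n\big[a_k(S_k)+c(S_k)\big]\le\sum_{k=1}^n\big[J_k(S_k)-\min J_{k-1}\big]=\min J_n+\sum_{k=1}^n\big[J_k(S_k)-\min J_k\big].$$

Each term in the last sum is at most $1$. It vanishes unless a second set comes within less than $1$ of the minimum in (4). The scores do not depend on $\xi$, so Lemma 2.1 bounds the probability of this by $e^{2d/\lambda}-1\le2/r$. Also, $\min J_n\le\Phi_n(S)+nc(S)+r+d\lambda$ for every $S$. The expected regret is therefore at most $r+2d^2r+2n/r=\mathcal O(d^2\rho)$.

**Computing the leader.** Put $\pi_i=kc_i+\xi_i$. Consider the binary tree that decides membership of features $1,\dots,d$ in order. For a node $\nu$, let $v(\nu)$ be the minimum of $\Phi_{k-1}(S)+\pi(S)$ over the leaves below it, and let $\tilde v(\nu)$ be the evaluator's estimate. Search from the root, keeping a node if $\tilde v(\nu)\le\tilde v(\mathrm{root})+3r$. Replay the scores of the kept leaves, and return the best leaf according to (4).

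Suppose that the estimates are correct. By (3), $\Phi_{k-1}(S_k)+\pi(S_k)\le v(\mathrm{root})+2r$. Hence $S_k$ and all its ancestors are kept. Conversely, each kept node has a leaf below it of value at most $v(\mathrm{root})+4r$. By Lemma 2.1 with $\Delta=5r$, the expected number of such leaves is at most $e^5$.

If more than $e^5n^2(d+1)$ nodes are kept in total, abandon the search and use the constant predictor from then on. By Markov's inequality, the probability that this happens with correct estimates is at most $1/n$. Amplify the search queries so that all are correct with probability at least $1-1/n$. The running time is now polynomial. The four failure events together add at most $4(d+1)$ to the expected regret.

**Paying for the examples.** Divide time into $n$ blocks of length $\lceil T/n\rceil$. For the analysis, pad the sequence with fewer than $n$ copies of its last example. We need only consider competitors with $c(s(f))\le1$, since the others are beaten by the constant predictor. So the true regret exceeds the padded regret by at most $2n$.

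Throughout block $k$, use the set and prediction rule that the procedure above would use on its $k$th example. In one uniformly random round of the block, also buy all other features and the label. Pass that example to the procedure when the block ends.

The rule used in a block is independent of the sampled position. Hence the expected regret, apart from the extra purchases, is $\lceil T/n\rceil$ times that on the sampled sequence. The extra purchases cost at most $n\|c\|_1$. This proves the first bound.

For the second, take $n=\lceil(d^2\sqrt D\,T/(1+\|c\|_1))^{2/3}\rceil$. If this exceeds $T$, the constant predictor already satisfies the claim. ∎

*Proof of Corollary 2.1.* Assume statement 2, with $\delta\le1/2$ without loss of generality. Apply Theorem 2.1 with $n=\lceil\sqrt T\rceil$. The resulting learner is proper.

Now assume statement 1. To obtain $\mathcal A_S$, run the learner with prices $0$ on $S$ and $1$ elsewhere, supplying fixed default values outside $S$. Whenever it buys a feature outside $S$, use the constant predictor instead. Our loss is at most the simulated loss plus payments, and competitors in $\mathcal F_S$ are unaffected. The doubling trick makes the regret bound hold at every length.

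To evaluate $k$ examples at prices $\pi$, run the learner on independent uniform draws from them, with $c_i=\min\{1,\pi_i/k\}$. Choose a polynomial horizon at which the average regret is at most $1/(2k)$. Return the smallest offline objective among the predictors it used and the constant predictor.

Capping the prices does no harm. A predictor using a capped feature has objective at least $k$ even at the capped prices, so the constant predictor is no worse. The answer therefore exceeds the optimum by a nonnegative amount of mean at most $1/2$. The better of two runs has error at most $1\le\rho$ with probability at least $3/4$. ∎

## A.2 Free-Label Probing: Linear Prediction

### A.2.1 Upper Bound on the Regret

All matrices in $\mathcal K$ have entries in $[-1,1]$, so the diameter of $\mathcal K$ is at most $D_0$.

**Lemma A.2.1.** *For every $\Sigma\in\mathcal K$ and every $e$, we have $\|\phi(w_e)\|_F\le1/\varepsilon$ and $0\le h_e\le4$. If $\|u\|_1\le W$ and $\bar e\subseteq s(u)$, then, averaging over the selector's randomness,*

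$$\mathbb E h_e\le\alpha L_\Sigma(u)+\beta c(s(u))+8M\varepsilon.$$

*Proof.* Let $\Sigma'=(1-\varepsilon)\Sigma+\varepsilon I$. It lies in $\mathcal K$ and satisfies $\Sigma'\succeq\varepsilon I$, so it is a valid input. Let $c'$ denote the modified prices. Comparison with the zero vector gives

$$L_{\Sigma'}(w_e)+c'(s(w_e))\le\Sigma'_{00}\le1.$$

Hence $\|\phi(w_e)\|_F=1+\|w_e\|_2^2\le1/\varepsilon$. Moreover, $L_\Sigma(w_e)\le L_{\Sigma'}(w_e)/(1-\varepsilon)\le L_{\Sigma'}(w_e)+2\varepsilon$. Since $c(S_e)=c'(s(w_e))+c(\bar e)$, we get $h_e\le3+2\varepsilon\le4$.

With probability at least $1-\varepsilon$, one of the selector calls succeeds. In that case,

$$h_e\le\alpha L_{\Sigma'}(u)+\beta c'(s(u))+c(\bar e)+3\varepsilon\le\alpha L_\Sigma(u)+\beta c(s(u))+(M+3)\varepsilon.$$

Here we used $L_{\Sigma'}(u)\le L_\Sigma(u)+\varepsilon(1+W)^2$, together with $\bar e\subseteq s(u)$ and $\beta\ge1$. Failure adds at most $4\varepsilon$ to the expectation. ∎

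**Lemma A.2.2.** *For each $u$ with $\|u\|_1\le W$, there is a distribution $p^u$ on the arms, depending only on $u$, such that for every forecast $\Sigma\in\mathcal K$ and every $X_t$,*

$$\mathbb E\sum_{e,\sigma}p^u(e,\sigma)g_t(e,\sigma)\le\alpha L_{X_t}(u)+\beta c(s(u))+8M\varepsilon.$$

*The expectation is over the selector's randomness.*

*Proof.* Put $\theta=\alpha\phi(u)$. Then $\sum_e|\theta_e|=\alpha(1+\|u\|_1)^2\le M$. For each nonzero entry, give mass $|\theta_e|/M$ to the arm $(e,\operatorname{sign}\theta_e)$. Split the remaining mass equally between $((0,0),+1)$ and $((0,0),-1)$. Then

$$\sum_{e,\sigma}p^u(e,\sigma)\,\sigma MB_e=\theta,$$

and every arm of positive mass has $\bar e\subseteq s(u)$. By (2) and Lemma A.2.1, the expectation in question is at most

$$\langle\Sigma,\theta\rangle+\beta c(s(u))+8M\varepsilon+\langle X_t-\Sigma,\theta\rangle.$$

The terms containing $\Sigma$ cancel. ∎

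**Lemma A.2.3.** *Every execution of step 2 of Algorithm 1 satisfies*

$$\frac1N\sum_{k=1}^N\langle X-\Sigma^k,G^k\rangle\le2\varepsilon\qquad\text{for all }X\in\mathcal K.$$

*Proof.* This is the calculation of Zinkevich (2003). Lemma A.2.1 gives $\|G^k\|_F\le G_0$. Exact projection does not increase the distance to $X$. The error in the projection increases the squared distance by at most $2D_0\cdot\eta\varepsilon/D_0$. Therefore

$$\|\Sigma^{k+1}-X\|_F^2\le\|\Sigma^k-X\|_F^2-2\eta\langle X-\Sigma^k,G^k\rangle+\eta^2G_0^2+2\eta\varepsilon.$$

Summing over $k$ bounds the average by

$$\frac{D_0^2}{2\eta N}+\frac{\eta G_0^2}2+\varepsilon=\frac{D_0G_0}{\sqrt N}+\varepsilon\le2\varepsilon.\qquad∎$$

*Proof of Theorem 2.3.* Let $g_t$ be the vector (2) for the forecast and stored responses drawn in round $t$. If the learner draws $k$ and $(e,\sigma)$, its true loss, including payments, exceeds the surrogate loss by

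$$L_{X_t}(w_e^k)+c(S_e^k)-g_t(e,\sigma)=\big\langle X_t-\Sigma^k,\ \phi(w_e^k)-\sigma MB_e\big\rangle.$$

Condition on the past and on step 2. Then $X_t$, $k$ and the arm are independent, and the conditional mean $\bar X_t$ of $X_t$ lies in $\mathcal K$. By Lemma A.2.3, the expected excess is

$$\frac1N\sum_{k=1}^N\langle\bar X_t-\Sigma^k,G^k\rangle\le2\varepsilon.$$

Let $R^{\mathrm{arms}}$ bound the expected surrogate regret against each fixed arm. It then also bounds the expected surrogate regret against the fixed mixture $p^u$. Applying Lemma A.2.2 to each $\Sigma^k$ and averaging over $k$ gives

$$R_T^{\alpha,\beta}\le R^{\mathrm{arms}}+(8M+2)\varepsilon T\le R^{\mathrm{arms}}+5M.\tag{5}$$

The surrogate losses lie in $[-2M,4+2M]\subseteq[-2M,6M]$. The loss of the drawn arm is observed because $\bar e\subseteq S_e^k$, and the vector $g_t$ is conditionally independent of that arm. Theorem 2.2 gives

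$$R^{\mathrm{arms}}\le8M\cdot2\sqrt{4(d+1)^2T}=32M(d+1)\sqrt T,$$

and the regret bound follows. The number of selector calls and projections, and their inverse accuracies, are polynomial in $d$, $T$ and $W$. ∎

### A.2.2 The Equivalence and the Examples

*Proof of Theorem 2.4.* Theorem 2.3 shows that statement 1 implies statement 2, which clearly implies statement 3. It remains to build a selector from a learner as in statement 3.

Let $(\varepsilon,c,\Sigma)$ be an input. Let $u$ minimize $\alpha L_\Sigma(u)+\beta c(s(u))$, and call the minimum $\mathrm{OPT}$. Comparison with zero gives $\mathrm{OPT}\le\alpha$ and $L_\Sigma(u)\le1$. Hence $\|u\|_2^2\le1/\varepsilon$ and $\|u\|_1\le W:=\sqrt{d/\varepsilon}$. Define

$$\mathrm{err}(S)=\min_{s(w)\subseteq S}L_\Sigma(w),$$

which is computed by solving a linear system.

Factor $\Sigma=AA^\top$ and put $r=4(d+3)/\sqrt\varepsilon$. For a standard Gaussian vector $\omega\in\mathbb R^{d+1}$, set

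$$\tilde z=A\omega/r,\qquad z=\tilde z\,\mathbb 1\{\|\omega\|_2\le r\}.$$

Then $z\in[-1,1]^{d+1}$. By rotational symmetry, $\mathbb Ezz^\top=\tau\Sigma/r^2$ for some $\tau\in[0,1]$, so this matrix is in $\mathcal C$. Run the learner on independent copies of $z$, with prices $c/r^2$. The benchmark is at most $\mathrm{OPT}/r^2$ per round.

Consider any prediction rule $\psi$ based on the features in $S$. Clipping it to $[-1,1]$ does not increase its loss on $z$, so assume that it is clipped. Gaussian conditional means are linear. Hence its expected loss on $\tilde z$ is at least $\mathrm{err}(S)/r^2$. The event $\|\omega\|_2>r$ contributes at most

$$\mathbb E\big[(1+\|\omega\|_2/r)^2\,\mathbb 1\{\|\omega\|_2>r\}\big]\le\frac{4\,\mathbb E\|\omega\|_2^4}{r^4}=\frac{4(d+1)(d+3)}{r^4}\le\frac{\varepsilon}{4r^2}$$

to that loss. So its expected loss on $z$ is at least $(\mathrm{err}(S)-\varepsilon/4)/r^2$.

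Apply this in every round, conditionally on the past and the learner's randomness. For a polynomially large $T$,

$$\frac1T\sum_{t=1}^T\mathbb E[\mathrm{err}(S_t)+c(S_t)]\le\mathrm{OPT}+\frac\varepsilon4+r^2\,\mathrm{poly}(d,W)\,T^{-\delta}\le\mathrm{OPT}+\frac\varepsilon2.$$

Return the least-squares solution on the best of the sets $S_t$. Its objective is nonnegative. By Markov's inequality, it satisfies (1) with probability at least $(\varepsilon/2)/(\mathrm{OPT}+\varepsilon)\ge\varepsilon/(4\alpha)$. The best of $\lceil4\alpha/\varepsilon\rceil$ independent runs succeeds with probability above $1/2$. ∎

*Proof of Corollary 2.2.* In each case, let $\mathcal C$ consist of the positive semidefinite matrices whose feature block satisfies the stated condition. This is a closed convex cone containing $I$. Within its linear span, $\mathcal K$ has an efficient separation oracle and contains an explicit ball of inverse-polynomial radius. One may center the ball at $I/2$ in cases 1 and 3. In case 2, also set the off-diagonal feature entries of the center to $-1/(4d)$. The ellipsoid method therefore computes the required projections. By Theorem 2.3, it remains to give selectors.

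*Cases 1 and 2.* An optimal $u$ has $L_\Sigma(u)\le1$ and $\|u\|_2\le\varepsilon^{-1/2}$. Round its coordinates toward zero to multiples of $\varepsilon/(3d)$. Its support does not grow. Since $\sqrt{L_\Sigma}$ is $1$-Lipschitz in the $\ell_1$-norm, its loss grows by at most $\varepsilon$. So it suffices to optimize over a grid with polynomially many values per coordinate.

In case 1, dynamic programming over the coordinates does this. In case 2,

$$2\Sigma_{ij}w_iw_j=|\Sigma_{ij}|\big((w_i-w_j)^2-w_i^2-w_j^2\big)\qquad(1\le i<j\le d).$$

The objective is thus a sum of arbitrary functions of single coordinates and convex functions of differences of coordinates. On an equally spaced grid, such a sum is minimized exactly by a minimum cut in a graph of polynomial size (Ishikawa, 2003).

*Case 3.* Minimize

$$F(v,q)=L_\Sigma(v)+\frac1\kappa\sum_{i=1}^d\Sigma_{ii}v_i^2\Big(\frac1{q_i}-1\Big)+\kappa\sum_{i=1}^dc_iq_i$$

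to accuracy $\varepsilon/2$, over $\|v\|_2\le\varepsilon^{-1/2}$ and $q\in[\varepsilon/(2\kappa d),1]^d$. The program is convex, because $L_\Sigma(v)-\kappa^{-1}\sum_i\Sigma_{ii}v_i^2$ and each $v_i^2/q_i$ are convex.

Let $u$ minimize $L_\Sigma(u)+\kappa c(s(u))$. Take $v=u$, with $q_i=1$ on $s(u)$ and $q_i$ minimal elsewhere. This shows that $\min F\le L_\Sigma(u)+\kappa c(s(u))+\varepsilon/2$.

Given the computed $(v,q)$, put $p_i=\min\{1,\kappa q_i\}$. Independently for each $i$, let $w_i=v_i/p_i$ with probability $p_i$, and let $w_i=0$ otherwise. Since $1/p_i-1\le\kappa^{-1}(1/q_i-1)$,

$$\mathbb E[L_\Sigma(w)+c(s(w))]\le L_\Sigma(v)+\sum_i\Sigma_{ii}v_i^2(1/p_i-1)+\sum_ic_ip_i\le F(v,q).$$

Fixing the coordinates one at a time by conditional expectations gives a $(1,\kappa)$-selector. ∎

### A.2.3 Lower Bound

*Proof of Theorem 2.5.* We use i.i.d. examples. A lower bound for them implies the same bound for some individual sequence.

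**The reference distribution.** Under $P_0$, let $y$ be a uniform sign and $x_i=y\xi_i$. The signs $\xi_i$ are independent of each other and of $y$, and equal $-1$ with probability $0.1$. The least expected squared error from $k=0,1,2,3$ features is, respectively,

$$1,\qquad 0.36,\qquad 1-\frac{1.28}{1.64},\qquad 1-\frac{0.728^2}{0.73}-0.27\cdot0.64.$$

With prices included, the values are $1$, $0.49$, $b=0.4795\ldots$ and $0.4911\ldots$. For $k\ge4$, the price alone is $0.13k$. Thus buying $k\ne2$ features costs at least $b+0.01$, and buying $k\ge3$ costs at least $b+k/300$. The value $b$ is attained by $0.8(x_i+x_j)/1.64$, whose weights have $\ell_1$-norm below $1$.

**The alternatives.** Let $\epsilon=d/(200\sqrt T)\le0.005$. For an unordered pair $e=\{i,j\}$, define $P_e$ by subtracting $\epsilon\xi_i\xi_j/4$ from the joint probability mass function of $(\xi_i,\xi_j)$. The law of $(y,x_S)$ is unchanged unless $e\subseteq S$.

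Under $P_e$, the conditional mean of $y$ given $(x_i,x_j)$ is $0.8(x_i+x_j)/(1.64-\epsilon)$. This is a permitted competitor. Its total expected loss is

$$b-\Big(\frac{1.28}{1.64-\epsilon}-\frac{1.28}{1.64}\Big)\le b-0.4\epsilon.$$

Every other set still costs at least $b$. This is clear for sets that do not contain $e$. For strict supersets of $e$, the total variation distance between $P_e$ and $P_0$ is $\epsilon/2$, and clipped losses lie in $[0,4]$. The least expected loss therefore changes by at most $2\epsilon\le0.01$.

Let $N_e$ count the rounds with $S_t=e$. The regret under $P_e$ is then at least $0.4\epsilon(T-\mathbb E_eN_e)$.

**Information.** Let $R_0$ be the regret under $P_0$. If $R_0\ge d\sqrt T/150$, we are done. Otherwise, using $T\ge d^4$,

$$\mathbb E_0\sum_{t=1}^T\binom{|S_t|}2\le T+\frac d2\cdot300R_0\le2T.$$

A round contributes to the Kullback–Leibler divergence between the histories under $P_0$ and $P_e$ only if $e\subseteq S_t$. Bounding this divergence by the $\chi^2$-divergence, each such round contributes at most

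$$\frac{\epsilon^2}{16}\Big(\frac1{0.8}+\frac2{0.09}+\frac1{0.00875}\Big)\le9\epsilon^2.$$

There are $m=\binom d2\ge\max\{3,d^2/4\}$ pairs. By the chain rule, the average divergence over the pairs is at most $18\epsilon^2T/m\le0.0018$. Pinsker's and Jensen's inequalities give

$$\frac1m\sum_e\mathbb E_eN_e\le\frac Tm+0.03\,T\le\frac T2.$$

For some pair, the regret is therefore at least $0.2\epsilon T=d\sqrt T/1000$. ∎

## A.3 Non-Free-Label Probing

### A.3.1 Upper Bound

*Proof of the upper bound in Theorem 3.1.* In Algorithm 1, replace INF by exponential weights on the $K=2(d+1)^2$ arms. In each round, independently with probability $\gamma$, buy the label and all features. In those rounds, give exponential weights the whole rescaled vector $g_t$, divided by $\gamma$. In the other rounds, buy no label and give it the zero vector.

These estimates are nonnegative and unbiased, with second moments at most $1/\gamma$. With learning rate $\mu$, the expected regret on the rescaled losses is therefore at most $(\ln K)/\mu+\mu T/(2\gamma)$. The best $\mu$ makes this $\sqrt{2T\ln K/\gamma}$.

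The derivation of (5) is unchanged, apart from the additional purchases. Hence

$$R_T^{\alpha,\beta}\le8M\sqrt{2T\ln K/\gamma}+\gamma T\|c\|_1+5M.$$

Choose $\gamma=\min\{1,(M^2\ln K/(T\|c\|_1^2))^{1/3}\}$. ∎

### A.3.2 Lower Bound

Zolghadr et al. (2013, Theorem 3.2) state a lower bound with an additional factor $d^{1/3}$. The upper bound just proved excludes such a factor in our geometry when features are cheap, so we verify the exponent directly.

*Proof of the lower bound in Theorem 3.1.* Take $d=W=1$, $c_1=1/4$ and $c_2=1$. Let $x$ be a uniform sign and $y=x\xi$, where $\xi$ is an independent sign of mean $1/2+\epsilon$ or $1/2-\epsilon$, and $\epsilon=T^{-1/3}/8$.

Without the feature, the least expected loss is $1$. With it, the least expected loss including its price is $1\mp\epsilon-\epsilon^2$, and a permitted competitor attains this. The two distributions call for opposite purchasing decisions, and a wrong decision costs at least $\epsilon/2$.

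If the learner buys more than $T^{2/3}$ labels in expectation under the first distribution, its regret exceeds $T^{2/3}$. Suppose that it does not. Only rounds with a purchased label contribute to the divergence between the two histories, and each contributes at most $8\epsilon^2$. The divergence is thus at most $1/8$, and the total variation distance is at most $1/4$. The expected numbers of wrong decisions under the two distributions sum to at least $3T/4$. Under one of them, the regret is at least $3\epsilon T/16=\Omega(T^{2/3})$. ∎
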